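# Synchronization versus Slowdown: Worst-Case Lower Bounds for Ahead-of-Time GPU Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nimble assigns the operators of a computation graph to GPU streams ahead of time and never orders two independent operators. On $n$ operators this can take about $n^2/4$ synchronizations. We ask how many can be saved by adding dependencies and relaying events through auxiliary streams. In our model, streams and compute resources are unlimited, and the schedule is fixed before the operator durations are known.

We show that the worst-case saving is small. On some graphs, every schedule that always finishes within $k$ times the critical path time needs $\Omega(n^2/(k^4\log^{12}n))-n$ synchronizations. For durations in a fixed interval $[1,\rho]$ there is a sharp threshold. Slowdown $\rho$ is attainable with $2n$ synchronizations, but any smaller constant requires $\Omega(n^2/\log^{12}n)$ on some graphs. Finally, with $2n$ synchronizations and unrestricted durations, the best slowdown that can be guaranteed lies between $\Omega(n^{1/3}/\log^{4/3}n)$ and $2\sqrt n$.

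## 1 Introduction

An ahead-of-time scheduler decides once which stream runs each operator and where streams wait for one another. It then replays these decisions in every run. Nimble, by Kwon, Yu, Jeong and Chun [1], keeps all independent operators concurrent and synchronizes along edges of the computation graph. Within these rules it minimizes the number of synchronizations, which can still be quadratic.

A scheduler could break both rules. A stream can wait for many events and then record a single one, so that one relay replaces many direct synchronizations. The relay may also order operators that were independent. A barrier is the extreme case. Barriers between the levels of a graph cost $2n$ synchronizations, and they slow execution by at most the ratio $\rho$ of the longest to the shortest duration [2].

One might expect a useful middle ground, such as $n^{1.5}$ synchronizations with constant slowdown. We rule this out for general graphs.

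- **Polylogarithmic slowdown saves only a polylogarithmic factor.** In the worst case, slowdown $k$ over all durations requires $\Omega(n^2/(k^4\log^{12}n))-n$ synchronizations (Theorem 4).
- **Beating barriers has nearly quadratic cost.** For fixed $\rho>1$ and $\delta>0$, slowdown $\rho-\delta$ over durations in $[1,\rho]$ requires $\Omega(n^2/\log^{12}n)$ synchronizations in the worst case. This holds even if the scheduler is given a list of $O(\log^6n)$ duration vectors that contains the true one (Theorem 5).
- **A linear budget forces polynomial slowdown.** With $O(n)$ synchronizations, some graphs have slowdown $\Omega(n^{1/3}/\log^{4/3}n)$ over unrestricted durations (Theorem 6). Slowdown $2\sqrt n$ is always attainable (Theorem 1).

The earlier lower bounds that we know of either forbid added dependencies or restrict the shape of the schedule. Ours allow arbitrary added dependencies and relays. They are asymptotic and use specially built graphs, so they do not predict performance on common neural networks.

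## 2 Background

**Schedules.** A computation graph is a directed acyclic graph (DAG) $G=(V,E)$ on $n$ operators. We write $x\leadsto_G y$ if $G$ has a path from $x$ to $y$, possibly of length zero. Two operators are *independent* if neither reaches the other.

A *schedule* of $G$ is a DAG $H$ whose nodes include $V$, such that $x\leadsto_H y$ for every $(x,y)\in E$. Its other nodes are *relays*. The nodes of $H$ are partitioned into directed paths called *streams*. Every edge that is not part of a stream is a *synchronization*.

Nimble takes $H$ to be the minimum equivalent graph of $G$, the smallest subgraph with the same reachability. It forms the streams from a maximum matching. The minimum equivalent graph has no triangle, so by Mantel's theorem it has at most $n^2/4$ edges. On a balanced complete bipartite graph, Nimble uses $n^2/4-n/2$ synchronizations.

**Slowdown.** Let $d:V\to(0,\infty)$ give the durations of the operators. Relays take no time, and a node starts as soon as all its predecessors finish. The running time $T_H(d)$ is therefore the largest total duration of a path of $H$. The critical path time is $T_G(d)$. The *slowdown* of $H$ is $\sup_d T_H(d)/T_G(d)$, taken over all $d$ unless a range is specified. Nimble has slowdown 1.

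We use two elementary facts. The lower-bound argument in the first appears in [2].

**Lemma 1.** *The slowdown of $H$ equals the largest number of operators on one path of $H$ that are pairwise independent in $G$.*

**Lemma 2.** *A schedule with $\sigma$ synchronizations can be replaced by one with at most $n+3\sigma$ edges and the same reachability among operators.*

Throughout, $[m]=\{1,\dots,m\}$ and $\log$ is the natural logarithm. Proofs omitted from the main text are in Appendix A.

## 3 Motivation

**Exact Lower Bounds Do Not Survive a Barrier.** Suppose that $G$ has two levels and that no dependency may be added. Finding a small schedule is then essentially the classical rectifier network problem, whose worst-case cost is $\Theta(n^2/\log n)$ [3, 7]. But one barrier schedules any two-level graph with slowdown 2. To rule out slowdown $k$, we must force many added dependencies onto one path, and the operators between them must remain independent in $G$.

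**Added Dependencies Do Save Synchronizations.** The next theorem gives the upper bounds against which we compare our results. The running time bound in (a) is due to Salamon and Galpin [2].

**Theorem 1.** *Every computation graph on $n$ operators has each of the following:*

*(a) a schedule with at most $2n$ synchronizations whose slowdown over durations in $[1,\rho]$ is at most $\rho$, for every $\rho\ge1$;*

*(b) a schedule with at most $2n$ synchronizations and slowdown at most $2\sqrt n$;*

*(c) for each integer $1\le k\le n$, a schedule with at most $3n^2/k$ synchronizations and slowdown at most $k$.*

## 4 Construction

Our graphs consist of a *skeleton* and many *cores*. The skeleton is a system of lines that cross at sites. A schedule with small slowdown must keep the entry of a line from reaching its exit at many of these sites. The core placed at each site makes this separation expensive.

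### 4.1 Skeleton

Fix integers $q\ge8$ and $m,L,R\ge1$ such that $K=(1-4/q)L$ is an integer. The set of *sites* is

$$O=[L]\times[qmL]\times[qm^2L],\qquad N=|O|=q^2m^3L^3.$$

Each *direction* $v\in[m]$ has a step $e_v$ and a linear potential $\varphi_v$:

$$e_v=(1,v,v^2),\qquad \varphi_v(x_1,x_2,x_3)=v^2x_1-2vx_2+x_3.$$

They satisfy

$$\varphi_v(e_w)=(v-w)^2. \tag{1}$$

On $O$, the values of $\varphi_v$ are integers in $(-2qm^2L,\,(q+1)m^2L]$. There are at most $\Phi=4qm^2L$ of them.

For each site $o$ and direction $v$, create an *entry* $s(o,v)$ and an *exit* $t(o,v)$. The entry is one operator. The exit is a path of $R$ operators, from $t^-(o,v)$ to $t^+(o,v)$. Whenever $o+e_v\in O$, add the edges

$$s(o,v)\to s(o+e_v,v),\qquad t^+(o,v)\to s(o+e_v,v).$$

The *core* of $o$ is a DAG on new operators. It receives edges from the entries of $o$ and sends edges to the operators $t^-(o,v)$. We require:

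$$\text{for all } o \text{ and } v,\ G \text{ has no path from } s(o,v) \text{ to } t^-(o,v). \tag{2}$$

Finally, add isolated operators to bring the total to $n$. Define

$$X(v,c)=\{t(o,v):\varphi_v(o)=c\}.$$

**Lemma 3.** *No path of $G$ meets two different exits of $X(v,c)$.*

A sequence of distinct exits is *serialized* by $H$ if, in $H$, the last operator of each reaches the first operator of the next. All operators of such a sequence lie on one path of $H$. We call $H$ **tame** if no set $X(v,c)$ contains a serialized sequence of more than $K$ exits.

A *profile* is a map $\pi:O\times[m]\to\{0,1,\dots,K\}$. The next lemma uses a profile to describe paths that a tame schedule cannot contain.

**Lemma 4.** *Every tame schedule $H$ has a profile $\pi$ with the following properties.*

*(a) At least $2Nm/q$ pairs $(o,v)$ have $\pi(o,v)\ge1$.*

*(b) If $\varphi_v(o)=\varphi_v(o')$ and $\pi(o,v)\ge\pi(o',v)\ge1$, then $H$ has no path from $s(o,v)$ to $t^-(o',v)$. This includes the case $o=o'$.*

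### 4.2 Cores

**Dense Core.** Let

$$h=\lceil32q\log n\rceil,\qquad m=h^2,\qquad g=\lfloor n/(3N)\rfloor.$$

The core of $o$ consists of two sets $A_o$ and $B_o$ of $g$ operators each. Every core operator $x$ receives a set $\operatorname{tag}(x)\subseteq[m]$. Each direction is included with probability $1/h$, and all choices are independent. For $a\in A_o$ and $b\in B_o$, add the following edges:

- $s(o,v)\to a$ for each $v\in\operatorname{tag}(a)$;
- $b\to t^-(o,v)$ for each $v\in\operatorname{tag}(b)$;
- the *core edge* $a\to b$ if $\operatorname{tag}(a)\cap\operatorname{tag}(b)=\emptyset$.

The last rule ensures (2). The core has about $g^2$ edges, although for fixed $q$ only $O(\log^2n)$ lines cross the site. A relay that serves many operators on both sides tends to join two operators with a common tag, and hence an entry to its own exit.

**Theorem 2.** *Let $n\ge3$, and suppose that $n\ge3\max\{64q,R+1\}\,q^2h^8L^3$. For some choice of tags, every tame schedule of the resulting $n$-operator graph has at least*

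$$\frac{n^2}{2^{14}q^6h^{12}L^4}$$

*edges.*

**Small Core.** When $L$ is large, there is no room for dense cores. The small core of $o$ is a set $Z_o$ of $m$ operators with no edges among them. For each $z\in Z_o$ and $v\in[m]$, toss an independent fair coin. On heads add $s(o,v)\to z$, and on tails add $z\to t^-(o,v)$. Again (2) holds.

**Theorem 3.** *Let $q=8$, $R=1$ and $n\ge3Nm$. For some outcome of the coins, every tame schedule of the resulting $n$-operator graph has at least $Nm^2/(21\log_2n)$ edges.*

## 5 Lower Bounds

We now derive the main results by showing that small slowdown implies tameness. Tameness and running times depend only on reachability among operators. By Lemma 2, a lower bound of $S$ edges for tame schedules thus gives a lower bound of $(S-n)/3$ synchronizations.

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $n\ge3$ and $k\ge1$, some $n$-operator graph requires at least*

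$$\frac{\gamma n^2}{k^4\log^{12}n}-n$$

*synchronizations in every schedule of slowdown at most $k$.*

***Proof of Theorem 4.*** Use dense cores with $q=8$, $L=2k$ and $R=1$, so that $K=k$. By Lemmas 1 and 3, every schedule of slowdown at most $k$ is tame. If the size condition of Theorem 2 holds, that theorem gives the bound. Otherwise $n=O(k^3\log^8n)$, and the claimed bound is at most zero for small enough $\gamma$. ∎

**Theorem 5.** *Fix $\rho>1$ and $\delta>0$. For every sufficiently large $n$, there are an $n$-operator graph $G$ and a set $D$ of $O(\log^6n)$ duration vectors with values in $\{1,\rho\}$ with the following property. Every schedule $H$ satisfying*

$$T_H(d)\le(\rho-\delta)\,T_G(d)\quad\text{for all } d\in D$$

*has $\Omega(n^2/\log^{12}n)$ synchronizations. The implied constants depend on $\rho$ and $\delta$.*

***Proof of Theorem 5.*** Choose an integer $q\ge8$ such that

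$$\frac{\rho(q-3)}{q+3+\rho}>\rho-\delta.$$

Use dense cores with $L=R=q$, so that $K=q-4$. The size condition of Theorem 2 holds for large $n$.

For each nonempty $X(v,c)$, let $d_{v,c}$ equal $\rho$ on the operators of its exits and 1 elsewhere. These vectors form $D$, and $|D|\le m\Phi=O(\log^6n)$.

A path of $G$ visits at most $L$ sites and at most $R+3$ operators at each site. By Lemma 3, it meets at most one exit of $X(v,c)$. Hence

$$T_G(d_{v,c})\le L(R+3)+(\rho-1)R\le q(q+3+\rho).$$

If $H$ is not tame, it serializes $q-3$ exits of some $X(v,c)$. Then $T_H(d_{v,c})\ge\rho q(q-3)$, which violates the hypothesis. So $H$ is tame, and Theorem 2 applies. ∎

Theorem 1(a) shows that the threshold $\rho$ is exact.

**Theorem 6.** *There is an absolute constant $\gamma'>0$ with the following property. For all integers $n\ge3$ and $k\ge1$, some $n$-operator graph requires at least*

$$\frac{\gamma' n}{\log n}\left(\frac{n}{k^3}\right)^{1/4}-n$$

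*synchronizations in every schedule of slowdown at most $k$. In particular, for fixed $C$ and large $n$, some $n$-operator graph has slowdown $\Omega(n^{1/3}/\log^{4/3}n)$ under every schedule with at most $Cn$ synchronizations.*

***Proof of Theorem 6.*** Use small cores with $q=8$, $L=2k$ and $R=1$. Then $K=k$ and $N=512m^3k^3$. Set

$$m=\left\lfloor\left(\frac{n}{1536k^3}\right)^{1/4}\right\rfloor.$$

If $m=0$, the claimed bound is at most zero for small enough $\gamma'$. Otherwise $3Nm\le n$, and

$$Nm^2=512m^5k^3=\Omega\big(n\,(n/k^3)^{1/4}\big).$$

Slowdown at most $k$ implies tameness as before, so Theorem 3 gives the first claim. For the second, take $k=\lfloor\eta\,n^{1/3}/\log^{4/3}n\rfloor$, with $\eta=\eta(C)>0$ small enough that the bound exceeds $Cn$. ∎

## 6 Related Works

Bhattacharyya, Sriram and Lee [8] introduced *resynchronization*, which adds synchronizations in order to make others redundant. They treat it as an optimization problem on a given multiprocessor schedule, with and without a latency constraint. Our results bound how much such a transformation can achieve in the worst case when durations are uncertain.

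Our measure of slowdown is that of Salamon and Galpin [2]. They show that level barriers have slowdown at most $\rho$, and that this is tight for that particular schedule. They also show that no bound of 2 holds for series-parallel schedules chosen without knowledge of the durations. Theorem 5 extends the tightness of $\rho$ to all schedules with $o(n^2/\log^{12}n)$ synchronizations.

Rectifier networks represent a bipartite relation exactly, using auxiliary nodes [3, 7]. The counting in Theorem 3 is standard in that area. The charging step in Theorem 2 comes from the lower bound of Nechiporuk, Mehlhorn and Pippenger for relations without large complete bipartite subgraphs [4, 5, 6]. Two further difficulties arise here. The scheduler chooses which non-dependencies to preserve, and it may reuse one edge for many cores. Profiles handle both.

Lattice paths whose steps are in convex position are a standard source of lower bounds for shortcuts [9] and reachability preservers [10, 11]. The geometry of our skeleton comes from this work. Bernstein et al. [12] recently proved shortcut lower bounds that allow auxiliary nodes. In their problem reachability must be preserved exactly, and the objective is diameter. Our contribution is the combination of this geometry with entries, exits and tagged cores, which stays hard when reachability may grow.

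## 7 Conclusion

When durations are unknown, relays and added dependencies improve Nimble's worst-case synchronization count by at most a polylogarithmic factor at any polylogarithmic slowdown. For durations in a fixed interval, level barriers already give the best constant slowdown that can be guaranteed with $n^{2-\varepsilon}$ synchronizations, for any fixed $0<\varepsilon<1$.

Two gaps remain. For $k\le n^{1/4-\varepsilon}$, the worst-case cost of slowdown $k$ lies between $n^2/k^4$ and $n^2/k$, up to logarithmic factors. With a linear budget, the exponent of the optimal slowdown lies between $1/3$ and $1/2$. We have not optimized the logarithmic factors.

## Appendix A: Proofs on the Synchronization Bounds

A *chain* is a set of operators that is totally ordered by reachability in $G$. We use two classical theorems.

- **Dilworth.** A set with at most $k$ pairwise independent operators is a union of at most $k$ chains.
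- **König.** In a bipartite graph, a minimum vertex cover and a maximum matching have the same size.

### A.1 Proofs of Lemmas 1 and 2

***Proof of Lemma 1.*** Let $k$ be the number in the statement. By Dilworth's theorem, the operators on any path of $H$ split into at most $k$ chains. Each chain has total duration at most $T_G(d)$, so $T_H(d)\le kT_G(d)$.

Conversely, take $k$ pairwise independent operators on one path of $H$. Give them duration 1, and give all other operators duration $\eta$. Then $T_H\ge k$ and $T_G\le1+n\eta$. Let $\eta\to0$. ∎

***Proof of Lemma 2.*** Remove each relay that is not an endpoint of a synchronization, and close the gap in its stream. Reachability among the remaining nodes is unchanged. At most $n+2\sigma$ nodes remain, so there are at most $n+2\sigma$ stream edges and $\sigma$ other edges. ∎

### A.2 Proof of Theorem 1

**(a)** The level of an operator is the size of a longest chain ending at it. Place a relay between each two consecutive levels, with edges from the whole earlier level and to the whole later level. This uses at most $2n$ edges. If there are $\lambda$ levels and the durations lie in $[1,\rho]$, then $T_H\le\rho\lambda$ and $T_G\ge\lambda$.

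**(b)** Reachability always refers to the original graph $G$. Repeatedly remove chains of $\lceil\sqrt n\rceil$ operators until none is left. The removed set $W$ is a union of at most $\sqrt n$ chains. Divide the remaining operators into levels $\Lambda_1,\dots,\Lambda_\lambda$, using longest chains among these operators. Then $\lambda<\sqrt n$.

Put $x\in W$ into $W_i$ if $i$ is the smallest index for which $x$ reaches an operator of $\Lambda_i$. If there is no such index, put $x$ into $W_{\lambda+1}$. Execute the phases

$$W_1,\Lambda_1,W_2,\Lambda_2,\dots,\Lambda_\lambda,W_{\lambda+1}$$

in this order. Each $W_i$ runs in topological order on one main stream. For each $\Lambda_i$, the main stream has a fork relay followed by a join relay. Every operator of $\Lambda_i$ runs on its own stream, with an edge from the fork and an edge to the join. This takes at most $2n$ synchronizations.

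To check that this is a schedule, let $(x,y)\in E$.

- If both operators lie outside $W$, the level of $x$ is smaller than that of $y$.
- If $x\in W$ and $y\in W_i\cup\Lambda_i$, then $x\in W_j$ for some $j\le i$. Here $\Lambda_{\lambda+1}=\emptyset$.
- If $x\in\Lambda_i$ and $y\in W_j$, then $j>i$. Otherwise $x$ would reach, through $y$, another operator of level at most $i$.

A path of the schedule contains at most one operator of each level. A pairwise independent set contains at most $\sqrt n$ operators of $W$. By Lemma 1, the slowdown is at most $2\sqrt n$.

**(c)** Cut a topological order into at most $k$ blocks, each of size at most $\lceil n/k\rceil\le2n/k$. Within each block use the minimum equivalent graph, which has at most $n^2/k^2$ edges. Separate consecutive blocks by a relay, as in (a). The total is at most $n^2/k+2n\le3n^2/k$ edges. A path meets each block in a chain of $G$, so the slowdown is at most $k$. ∎

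### A.3 Proofs of Lemmas 3 and 4

***Proof of Lemma 3.*** Suppose that a path leads from $t(o,v)$ to $t(o',v)$, where $o\ne o'$ and $\varphi_v(o)=\varphi_v(o')$. Every edge between sites moves by some step $e_w$ and ends at an entry of direction $w$. By (1), it raises $\varphi_v$ by $(v-w)^2$. The total change is zero, so all these edges have $w=v$. The path therefore enters $o'$ at $s(o',v)$ and continues to $t^-(o',v)$. This contradicts (2). ∎

***Proof of Lemma 4.*** For a pair $(o,v)$, consider serialized sequences in $X(v,\varphi_v(o))$. Define two ranks:

- $\psi(o,v)$ is the greatest length of such a sequence whose last operator reaches $s(o,v)$ in $H$, or 0 if there is none;
- $\psi'(o,v)$ is the greatest length of such a sequence ending with $t(o,v)$.

Tameness gives $0\le\psi\le K$ and $1\le\psi'\le K$. Set

$$\pi(o,v)=\begin{cases}\psi(o,v)&\text{if }\psi'(o,v)\le\psi(o,v),\\0&\text{otherwise.}\end{cases}$$

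Thus $\pi(o,v)=0$ exactly when $\psi'(o,v)>\psi(o,v)$.

**(a)** A *$v$-line* is a maximal progression of sites with step $e_v$. By (1), $\varphi_v$ is constant on it. The first site of a $v$-line has $x_1=1$, $x_2\le v$ or $x_3\le v^2$. So there are at most $(1+2/q)N/L$ such lines.

If $o$ precedes $o'$ on a $v$-line, then $t^+(o,v)\leadsto_G s(o',v)$. Hence $\psi(o',v)\ge\psi'(o,v)$. If also $\pi(o',v)=0$, then $\psi'(o',v)>\psi'(o,v)$. The rank $\psi'$ therefore increases strictly along the zeros of $\pi$ on the line, and there are at most $K$ of them. The total number of zeros is at most

$$m\,(1+2/q)\,\frac NL\,(1-4/q)L\le(1-2/q)Nm.$$

**(b)** Suppose that $s(o,v)\leadsto_H t^-(o',v)$. Take a sequence attaining $\psi(o,v)$ and append $t(o',v)$. This exit is not already in the sequence, because $H$ is acyclic. Since both values of $\pi$ are positive, they equal the corresponding values of $\psi$. Therefore

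$$\psi'(o',v)\ge\psi(o,v)+1>\psi(o',v).$$

This gives $\pi(o',v)=0$, a contradiction. ∎

### A.4 Proof of Theorem 2

The size condition gives $g\ge\max\{64q,R+1\}\,m$. The construction thus uses $N(2g+(R+1)m)\le3Ng\le n$ operators. It also follows that $g\ge n/(4N)$. Set

$$r=4qh,\qquad M=r\Phi,\qquad J=\lceil Nm/M\rceil,$$

and note that $r\le m$.

**Definition 1.** A site $o$ is *good* for a profile $\pi$ if $\pi(o,v)\ge1$ for at least $m/q$ directions $v$.

**Definition 2.** An *$\ell$-list* is a sequence $(a_1,b_1),\dots,(a_\ell,b_\ell)$ of pairs formed from $2\ell$ distinct operators, with $a_i\in A_{o_i}$ and $b_i\in B_{o_i}$. The sites $o_i$ may repeat. The list is *consistent* with $\pi$ if all its sites are good and there are no $i,j,v$ such that

$$v\in\operatorname{tag}(a_i)\cap\operatorname{tag}(b_j),\qquad \varphi_v(o_i)=\varphi_v(o_j),\qquad \pi(o_i,v)\ge\pi(o_j,v)\ge1.$$

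We first show that long lists are rarely consistent.

**Lemma 5.** *Fix a profile $\pi$, an integer $F\ge1$, and an $\ell$-list with $\ell=rF$. Suppose that each $\varphi_v$ takes at most $F$ values on the sites of the list. Then the list is consistent with $\pi$ with probability at most $2^{-mF}n^{-4\ell}$.*

***Proof of Lemma 5.*** We may assume that all sites of the list are good. For each $v$ and $c$, let

$$I_{v,c}=\{i:\varphi_v(o_i)=c,\ \pi(o_i,v)\ge1\}.$$

At most $mF$ of these sets are nonempty. Their sizes sum to at least $\ell m/q$.

Sort a nonempty set $I=I_{v,c}$ by increasing $\pi(o_i,v)$. Let $I^-$ and $I^+$ be its first and last $\lceil|I|/2\rceil$ indices. Then $\pi(o_i,v)\ge\pi(o_j,v)$ for all $i\in I^+$ and $j\in I^-$.

Consistency therefore requires that no $a_i$ with $i\in I^+$ has tag $v$, or that no $b_j$ with $j\in I^-$ has tag $v$. This event has probability at most $2\exp(-|I|/(2h))$. The events for different pairs $(v,c)$ involve disjoint random choices. So the probability of consistency is at most

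$$2^{mF}\exp\!\left(-\frac{\ell m}{2qh}\right)=2^{mF}e^{-2mF}\le2^{-mF}e^{-mF/2},$$

where we used $4e^{-2}<e^{-1/2}$. Finally, $mF/2=h\ell/(8q)\ge4\ell\log n$. ∎

**Lemma 6.** *Some choice of tags has all of the following properties.*

*(i) No $r$-list within a single site is consistent with any profile.*

*(ii) No profile has $J$ consistent $M$-lists that are pairwise disjoint as sets of operators.*

*(iii) Every site has at least $g^2/8$ core edges.*

***Proof of Lemma 6.*** For a list within one site $o$, consistency depends on $\pi$ only through the set $\{v:\pi(o,v)\ge1\}$. There are $2^m$ such sets and at most $n^{2r}$ lists. By Lemma 5 with $F=1$, property (i) fails with probability at most $n^{-2r}$.

There are $(K+1)^{Nm}\le n^{Nm}$ profiles and at most $n^{2MJ}$ choices of $J$ disjoint $M$-lists. For a fixed profile, disjoint lists are consistent independently of one another. By Lemma 5 with $F=\Phi$, property (ii) fails with probability at most

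$$n^{Nm+2MJ-4MJ}\le n^{-MJ}.$$

A pair in $A_o\times B_o$ is a core edge with probability $(1-1/m)^m\ge1/4$. Partition $A_o\times B_o$ into $g$ perfect matchings. Within one matching these events are independent. By the Chernoff bound, the matching contains fewer than $g/8$ core edges with probability at most $e^{-g/32}$. So (iii) fails with probability at most $Ng\,e^{-g/32}\le n^{-15}$.

The three failure probabilities sum to less than 1. ∎

***Proof of Theorem 2.*** Fix tags as in Lemma 6. Let $H$ be a tame schedule, and let $\pi$ be its profile from Lemma 4. The sites that are not good account for at most $Nm/q$ positive values of $\pi$. By Lemma 4(a), at least $N/q$ sites are therefore good.

We will use the following observation twice:

> **(∗)** If a list has only good sites, and some node $u$ of $H$ satisfies $a_i\leadsto_H u\leadsto_H b_i$ for all $i$, then the list is consistent with $\pi$.

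Indeed, a violating triple $i,j,v$ would give

$$s(o_i,v)\leadsto_H a_i\leadsto_H u\leadsto_H b_j\leadsto_H t^-(o_j,v),$$

contrary to Lemma 4(b).

**Step 1: Discarding core edges.** Take a maximal family of pairwise disjoint $M$-lists consistent with $\pi$. By (ii), it has at most $J-1$ lists and so covers fewer than $2Nm$ operators.

By (iii), the good sites contain at least $Ng^2/(8q)$ core edges. Discard those that touch an operator of the family. There are at most $2Nmg$ of them. Also discard those with an endpoint that lies on fewer than $r$ core edges of $G$. There are at most $2Ngr\le2Nmg$ of these. Since $g\ge64qm$, the set $E^*$ of remaining edges satisfies

$$|E^*|\ge\frac{Ng^2}{8q}-4Nmg\ge\frac{Ng^2}{16q}.$$

**Step 2: Charging to edges of $H$.** For a good site $o$ and a node $u$ of $H$, let

$$\alpha_o(u)=|\{a\in A_o:a\leadsto_H u\}|,\qquad \beta_o(u)=|\{b\in B_o:u\leadsto_H b\}|.$$

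By (∗) and (i), these two numbers are never both at least $r$.

Let $(a,b)\in E^*$ belong to site $o$. Both endpoints lie on at least $r$ core edges, so $\beta_o(a)\ge r$ and $\alpha_o(b)\ge r$. The second inequality gives $\beta_o(b)<r$. A path from $a$ to $b$ in $H$ must then contain an edge $(u,u')$ with $\beta_o(u)\ge r>\beta_o(u')$. Charge $(a,b)$ to one such edge. It satisfies

$$\alpha_o(u)<r\qquad\text{and}\qquad\beta_o(u')<r. \tag{3}$$

**Step 3: Counting the charges.** Fix an edge $(u,u')$ of $H$. The core edges charged to it, over all sites, form a bipartite graph. By (3), all degrees in this graph are less than $r$.

This graph has no matching of $M$ edges. By (∗), such a matching would be a consistent $M$-list. It would also be disjoint from the family of Step 1, contradicting maximality. By König's theorem, the graph has a vertex cover of size less than $M$. So it has fewer than $rM$ edges.

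We have $rM=64q^3h^6L$, $g\ge n/(4N)$ and $N=q^2h^6L^3$. Therefore

$$|E(H)|\ge\frac{|E^*|}{rM}\ge\frac{Ng^2}{2^{10}q^4h^6L}\ge\frac{n^2}{2^{14}q^6h^{12}L^4}.\qquad∎$$

### A.5 Proof of Theorem 3

The construction uses $3Nm\le n$ operators, and the set $V$ does not depend on the coins. Fix any DAG $H$ whose nodes include $V$. Call $(o,v)$ *separated* if $H$ has no path from $s(o,v)$ to $t^-(o,v)$. By Lemma 4 with $o=o'$, every tame schedule has at least $Nm/4$ separated pairs.

Suppose that $H$ is a schedule of the random graph and that $(o,v)$ is separated. For $z\in Z_o$, the coin of $(z,v)$ shows heads if and only if $s(o,v)\leadsto_H z$. Heads requires this path. Tails requires $z\leadsto_H t^-(o,v)$, and separation then forbids it.

Each separated pair thus determines $m$ coins, and different pairs determine different coins. A fixed $H$ with at least $Nm/4$ separated pairs is therefore a schedule with probability at most $2^{-Nm^2/4}$.

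Let $S=\lfloor Nm^2/(21\log_2n)\rfloor$, so that $S\le n^2$. Isolated relays can be ignored. A DAG with at most $S$ edges then has at most $2S$ relays, which we name from a fixed set. Since $n\ge3Nm\ge192$, the number of such DAGs is at most

$$\big((n+2S)^2+1\big)^S\le n^{5S}.$$

The probability that one of them is a tame schedule is at most

$$n^{5S}\,2^{-Nm^2/4}\le2^{(5/21-1/4)Nm^2}<1.$$

So for some outcome of the coins, every tame schedule has at least $S+1\ge Nm^2/(21\log_2n)$ edges. ∎
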